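# Long Matrix Multiplication with Quasi-Linear Arithmetic Complexity and IO Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying one $n\times n$ matrix to one vector takes about $n^2$ operations in general, but applying it to many vectors is cheaper per vector. This saving is what Alman and Yu use to reduce the hidden leading coefficient of arbitrary Strassen-like algorithms. Their cost per vector is $n\cdot 2^{O((\log n)^{0.67})}$.

In this paper, we reduce the cost per vector to $O(n\log^3 n)$. Over every ring, an $n\times n$ matrix and an $n\times N$ matrix with $N\ge n^{\log n}$ can be multiplied exactly by a straight-line program with $O(Nn\log^3 n)$ operations, additions included. With fast memory of size $M$, its IO complexity is $O(Nn\log n\,(1+\log^2 n/\log M))$.

We also show that, for a suitable quasi-polynomial $N$, the product can be read off from a single cyclic convolution of length at most $22nN$, whose operands are just the input entries and zeros. Hence all complex matrices have linear amortized complexity if and only if the Fourier matrices do. Finally, on quasi-polynomially many inputs, the total cost of any straight-line program is brought within a polylogarithmic factor of its number of nonscalar operations, inputs and outputs.

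## 1 Introduction

Since Strassen's algorithm [21], fast matrix multiplication has mostly been designed by counting multiplications. The remaining work consists of linear maps and of data movement. It does not change the exponent, but it decides the hidden constants of arithmetic complexity and IO complexity.

For arithmetic complexity, a recursive bilinear algorithm applies the same three matrices to a huge number of vectors. So the general question behind its leading coefficient is the following.

> How many operations per vector are needed to apply an arbitrary $n\times n$ matrix to many vectors?

This is the $\langle n,n,N\rangle$ matrix product with $N$ much larger than $n$, which we call *long*. The trivial lower bound is $n$ per vector. Special matrices, such as the Fourier matrix, cost $O(n\log n)$. We show that in a large batch every matrix comes within $O(\log^2 n)$ of this cost.

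For IO complexity, the difficulty is that the matrix may not fit in the fast memory. The blocked classical algorithm then transfers about $n/\sqrt M$ words for each entry of the long matrix. We reduce this to a polylogarithmic number, even for constant $M$.

### 1.1 Previous Research

Cenk and Hasan [7], Karstadt and Schwartz [13], and Beniamini and Schwartz [5] reduce the leading coefficients of particular algorithms by restructuring their linear maps. Wu, Jiang, Shao and Xu [23], the starting point of this paper, reduce the arithmetic and IO coefficients together. They decompose the base algorithm and then regroup the factors of its tensor power. The gain of all these methods depends on structure in the given encoding and decoding matrices.

For unstructured matrices, fast matrix multiplication makes a batch cheaper than its members, as Paul observed [19]. Lotti and Romani [15] proved that the exponent of $\langle n,n,n^k\rangle$ exceeds $k+1$ by only $O(1/\log k)$. The recent bound $\omega\le 9/4$ [17] has led to better rectangular exponents [3, 14, 22]. These are bounds for fixed $k$, up to factors $n^{o(1)}$.

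The closest work is by Alman and Yu [2]. They reduce the leading coefficient problem to long products and let $k$ grow with $n$, keeping track of all additions. They obtain the leading coefficient $2^{O((\log n_0)^{0.67})}$ for every base case of size $n_0$. To our knowledge, no polylogarithmic overhead was known for long products, however large $N$ is.

For the other extreme shape, $\langle N,N^{a},N\rangle$ with a small constant $a$, Coppersmith [9] obtained a polylogarithmic overhead in 1982. There only one of the three matrices is large. In a long product two of them are large, and the algorithm must be nearly tight for both.

### 1.2 Our Contribution

Logarithms are to base 2. The letter $C$ and the $O$-notation denote absolute constants. Algorithms are straight-line programs, one for each choice of the dimensions.

**Theorem 1.** *Let $n,N\ge2$. Over every ring, each of the products $\langle n,n,N\rangle$, $\langle N,n,n\rangle$ and $\langle n,N,n\rangle$ has an exact bilinear algorithm, with no constants other than $\pm1$, such that the following hold.*

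*(a) Its arithmetic complexity is*
$$O\!\left(Nn\log^3 n\cdot 2^{C\log^2 n/\log N}\right).$$
*In particular, it is $O(Nn\log^3 n)$ when $N\ge n^{\log n}$.*

*(b) If $N\ge n^{\log n}$ and $M\ge C$, its IO complexity is*
$$O\!\left(Nn\log n\left(1+\frac{\log^2 n}{\log M}\right)\right).$$

**Table 1.** Operations per entry of the long matrix in $\langle n,n,N\rangle$.

| Algorithm | Batch size $N$ | Operations per entry |
|---|---|---|
| Classical | any | $O(n)$ |
| Lotti–Romani [15] | $n^k$, $k$ fixed | $n^{O(1/\log k)}$ |
| Alman–Yu [2] | quasi-polynomial in $n$ | $2^{O((\log n)^{0.67})}$ |
| **Theorem 1** | $n^k$, any $k\ge1$ | $O(\log^3 n)\cdot n^{O(1/k)}$ |
| **Theorem 1** | at least $n^{\log n}$ | $O(\log^3 n)$ |

The same construction shows that a long product is a part of one convolution, and that this part has constant density.

**Theorem 2.** *For every $n\ge2$ there are an integer $N\ge1$ and an abelian group $G$ with $|G|\le22nN$ and the following property. The entries of an $n\times n$ matrix $A$ and of an $n\times N$ matrix $B$ can be placed at fixed positions of two arrays $f,g$ indexed by $G$, with zeros elsewhere, so that the entries of $AB$ occur at fixed positions of $f*g$. Entries of $A$ may be repeated. This holds over every ring, with either of the following choices:*

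1. *$G=\mathbb F_2^k$ with $k=O(\log^3 n)$;*
2. *$G$ cyclic with $\log|G|=O(\log^3 n\cdot\log\log 4n)$.*

For a fixed matrix $A$, let $L(A)$ be the least number of linear operations that compute $x\mapsto Ax$. Its *amortized complexity* is $\mu(A)=\inf_N L(A\otimes I_N)/N$.

**Corollary 1.** *Over every field, $\mu(A)=O(n\log^3 n)$ for every $n\times n$ matrix $A$ with $n\ge2$. Over $\mathbb C$,*
$$\mu(A)\le 22n\left(1+\frac{2\mu(F_G)}{|G|}\right),$$
*where $F_G$ is the Fourier matrix of either group in Theorem 2. Hence $\mu(A)=O(n)$ holds for all complex matrices if and only if it holds for the Walsh–Hadamard matrices, and if and only if it holds for the DFT matrices.*

So improvements of the FFT, such as [18], transfer to all matrices. Conversely, a superlinear amortized lower bound for any family of complex matrices, explicit or not, would be a superlinear lower bound for the DFT.

We give two further consequences. The first says that, in a large batch, counting only the nonscalar operations is correct up to a polylogarithmic factor.

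**Theorem 3.** *Let a straight-line program over a field have $r$ nonscalar multiplications and divisions, and any number of linear operations. Let $s\ge2$ be $r$ plus its number of inputs and outputs. For $N\ge s^{\log s}$, it can be evaluated on $N$ independent inputs with $O(Ns\log^4 s)$ operations in total, using the same $Nr$ nonscalar operations.*

**Theorem 4.** *Consider a bilinear algorithm over a field with $t$ products, whose two input lengths and output length lie in $[2,d]$, where $d<t$.*

*(a) For $q\ge1+\log^2 t$, its $q$-th tensor power can be evaluated, with the same $t^q$ products, in $O\big(\frac{t}{t-d}\,t^q\log^3 t\big)$ operations.*

*(b) Suppose it is an $\langle n_0,n_0,n_0;t\rangle$-algorithm with $t\le n_0^3$, and put $\omega_0=\log_{n_0}t$. Let $n$ be a power of $n_0$, and let $n,M\ge n_0^{C\log n_0}$. Then one implementation for $n\times n$ matrices has arithmetic complexity $O(n^{\omega_0}\log^3 n_0)$ and IO complexity at most $17(n/b)^{\omega_0}b^2$. Here $b$ is the largest power of $n_0$ with $b\le n$ and $8b^2\le M$.*

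The IO bound in (b) is that of the usual recursion [4], with a coefficient independent of the base case.

**The idea.** We take $T$ tensor factors, called sites. Each can apply a $2\times2$ matrix by turning an "in" letter into an "out" letter. A matrix of order $2^m$ acts on $m$ sites and leaves the others alone.

With one fixed set of $m$ sites, only an exponentially small part of the space would carry inputs. We therefore let the matrix act on many sets at once, and let each basis word select its own set. We keep input words with $m$ more in-letters than out-letters, and output words with the opposite excess. This removes every term except the full in-to-out transitions. For $T=m^2$ an excess of $m$ is typical, so an $\Omega(1/m)$ fraction of the space is useful. The transforms cost $O(T)$ per coordinate, which gives $O(m^3)$.

Several ingredients are classical. Our five-dimensional site is a small aggregation identity in the style of Schönhage [20]. Zeroing out a tensor power by types and then isolating blocks at random follows Coppersmith and Winograd [10]. Embedding simultaneous products in a group algebra is due to Cohn, Kleinberg, Szegedy and Umans [8]. The passage from long products to leading coefficients is that of [2].

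**Limits.** Our constants are large and the results are not practical. We do not improve $\omega$, and we do not claim that the power 3 of the logarithm is optimal. In the bounded-coefficient linear model, at least one logarithm is necessary (Section 4.2).

### 1.3 Organization

Section 2 defines sites and packings. Section 3 gives the algorithm and proves its correctness. Section 4 analyzes its arithmetic complexity and IO complexity and proves Theorems 1 and 2. Section 5 proves Theorems 3 and 4.

## 2 Preliminary

Let $R$ be a ring. Every addition, subtraction and multiplication counts as one operation, including multiplication by a constant. Copying is free. The IO complexity is the number of words moved between an unbounded slow memory and a fast memory of $M$ words. Operations take place in the fast memory, and inputs and outputs reside in the slow memory. Indices and constants are part of the program.

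**Observation 1** (Yates [24]). *Let $X$ be a fixed $5\times5$ integer matrix that can be applied with $e$ additions and subtractions. Then $X^{\otimes T}$ can be applied with $eT5^{T-1}$ such operations. For $M\ge C$, the IO complexity is $O(5^T(1+T/\log M))$.*

*Proof.* Apply $X$ along one of the $T$ coordinates at a time. For the IO bound, handle $\lfloor\log_5(M/2)\rfloor$ coordinates in each pass over the array. ∎

**Definition 1.** A *site* consists of a finite alphabet $\Sigma$, an integer $\kappa\ge1$, and four matrices $E_{ij}\in\mathbb Z^{\Sigma\times\Sigma}$ for $i,j\in\{1,2\}$. The alphabet contains $4\kappa$ distinct letters
$$\mathrm{in}(j,u),\quad \mathrm{out}(i,u)\qquad(i,j\in\{1,2\},\ 0\le u<\kappa).$$
We require that $1/2\le4\kappa/|\Sigma|\le4/5$ and that
$$E_{ij}[\mathrm{out}(i',u'),\,\mathrm{in}(j',u)]=\begin{cases}1,&(i',j',u')=(i,j,u),\\0,&\text{otherwise.}\end{cases}\tag{1}$$
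The other letters are *idle*. The other entries of $E_{ij}$ are unrestricted.

The *charge* $\chi$ of an in-letter is $1$, of an out-letter $-1$, and of an idle letter $0$. The charge of a word is the sum of the charges of its letters. We write $\mathrm{In}(w)$ and $\mathrm{Out}(w)$ for the sets of positions of the in-letters and out-letters of a word $w$.

**Lemma 1.** *There is a site with $|\Sigma|=5$ whose matrices are $E_{ij}=P^{-1}D_{ij}P$. Here the rows of $P$ are indexed by $\Pi=\{11,12,21,22,0\}$, and $D_{ij}$ is the diagonal matrix unit at $ij$. Both $P$ and $P^{-1}$ are integer matrices that can be applied with five additions and subtractions.*

*Proof.* Let $\kappa=1$. Denote the coordinates of the in-letters by $x_1,x_2$, those of the out-letters by $y_1,y_2$, and that of the idle letter by $w$. Define $P$ by
$$v_{11}=x_1+y_1+w,\quad v_{12}=x_2-w,\quad v_{21}=x_1+y_2,\quad v_{22}=x_2,\quad v_0=x_1+x_2.$$
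Its inverse is
$$x_2=v_{22},\quad x_1=v_0-v_{22},\quad w=v_{22}-v_{12},\quad y_2=v_{21}-x_1,\quad y_1=v_{11}-x_1-w.$$
In particular $y_i=v_{i1}+v_{i2}-v_0$. Thus $P^{-1}[y_{i'},ij]=\delta_{i'i}$ and $P[ij,x_{j'}]=\delta_{jj'}$. The product of these two numbers is the entry in (1). ∎

**Lemma 2.** *Let $\Sigma=\mathbb F_2^3$, or $\Sigma=\mathbb Z_p$ for a prime $p\ge11$. There is a site on $\Sigma$ in which $E_{ij}$ is the translation by an element $e_{ij}$, and the four elements $e_{ij}$ are distinct and nonzero.*

*Proof.* In both cases put $e_{ij}=\mathrm{out}(i,0)-\mathrm{in}(j,0)$. Let $E_{ij}[z,x]$ be $1$ if $z-x=e_{ij}$ and $0$ otherwise.

For $\mathbb F_2^3$, take $\kappa=1$, the in-letters $000,001$ and the out-letters $100,110$. The four differences are distinct and nonzero, which gives (1).

For $\mathbb Z_p$, take $\kappa=\lfloor p/5\rfloor$, so that $1/2\le4\kappa/p\le4/5$. Put
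$$\mathrm{in}(1,u)=u,\quad \mathrm{in}(2,u)=\kappa+u,\quad \mathrm{out}(1,u)=2\kappa+u,\quad \mathrm{out}(2,u)=4\kappa+u.$$
The $e_{ij}$ are $\kappa,2\kappa,3\kappa,4\kappa$ in some order. The difference $\mathrm{out}(i',u')-\mathrm{in}(j',u)$ is the integer $e_{i'j'}+u'-u$, which lies strictly between $0$ and $p$. Since $|u'-u|<\kappa$, it equals $e_{ij}$ exactly when $(i',j',u')=(i,j,u)$. ∎

**Definition 2.** Let $A=(a_{ij})$ be an $n\times n$ matrix of variables. Let $\mathcal D(A)$ be an $\Omega\times\Omega$ matrix whose entries are integer linear forms in these variables. A *packing of $N$ copies* in $\mathcal D(A)$ is a pair of injective maps $x,z:[n]\times[N]\to\Omega$ with disjoint images such that
$$\mathcal D(A)[z(i,c'),x(j,c)]=a_{ij}\,\delta_{cc'}.$$
Its *density* is $nN/|\Omega|$.

A packing computes $AB$ for any $B\in R^{n\times N}$. Place $b_{jc}$ at position $x(j,c)$ of a zero vector, apply $\mathcal D(A)$, and read $(AB)_{ic}$ at position $z(i,c)$.

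## 3 The Design Of Algorithm

Let $n=2^m$ with $m\ge1$, and index the rows and columns of $A$ by $\{1,2\}^m$. Take $T\ge m$ sites, not necessarily equal, and let $\Omega=\Sigma_1\times\dots\times\Sigma_T$.

For a set $S=\{q_1<\dots<q_m\}\subseteq[T]$ and $i,j\in\{1,2\}^m$, define $E_{S,i,j}$ as a Kronecker product over the $T$ sites. Its factor at site $q_r$ is the matrix $E_{i_rj_r}$ of that site. Its factors outside $S$ are identity matrices. For a family $\mathcal F$ of $m$-subsets of $[T]$, put
$$\mathcal D(A)=\sum_{S\in\mathcal F}\ \sum_{i,j}a_{ij}\,E_{S,i,j}.\tag{2}$$

**Definition 3.** A *frame* is a triple $c=(Q,u,y)$ in which

- $Q=\{q_1<\dots<q_m\}$ is a subset of $[T]$;
- $u=(u_1,\dots,u_m)$ satisfies $0\le u_r<\kappa_{q_r}$;
- $y$ is a word of charge $0$ on the sites outside $Q$.

The word $x(j,c)$ extends $y$ by $\mathrm{in}(j_r,u_r)$ at each site $q_r$. The word $z(i,c)$ extends $y$ by $\mathrm{out}(i_r,u_r)$ at each site $q_r$.

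A *rival* of $c$ is an $m$-set other than $Q$ that is contained in $Q\cup\mathrm{In}(y)$ or in $Q\cup\mathrm{Out}(y)$. The frame is *good* if $Q\in\mathcal F$ and no rival belongs to $\mathcal F$.

**Lemma 3.** *For every $\mathcal F$, the maps $x$ and $z$, restricted to good frames, form a packing in $\mathcal D(A)$.*

*Proof.* Let $c=(Q,u,y)$ be good. Then $Q$ is the only member of $\mathcal F$ contained in $\mathrm{In}(x(j,c))$. So the word $x(j,c)$ determines $Q$, and then also $u$, $y$ and $j$. Hence $x$ is injective, and likewise $z$. Their images have charges $m$ and $-m$, so they are disjoint.

Let $c'=(Q',u',y')$ also be good, and write $x=x(j,c)$ and $z=z(i,c')$. Suppose that $E_{S,i',j'}[z,x]\ne0$ for some $S\in\mathcal F$. Then $x$ and $z$ agree outside $S$, and therefore
$$\sum_{q\in S}\big(\chi(x_q)-\chi(z_q)\big)=\chi(x)-\chi(z)=2m.$$
There are $m$ summands and each is at most $2$. So $x_q$ is an in-letter and $z_q$ is an out-letter for every $q\in S$.

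Thus $S\subseteq\mathrm{In}(x)$ and $S\subseteq\mathrm{Out}(z)$. Since both frames are good, $S=Q=Q'$, and it follows that $y=y'$. When these equalities hold, (1) shows that $E_{S,i',j'}[z,x]$ is $1$ if $(i',j',u')=(i,j,u)$ and is $0$ otherwise. Summing in (2) gives $\mathcal D(A)[z,x]=a_{ij}\delta_{cc'}$. ∎

We now take all sites from Lemma 1. Define the $\Pi\times\Pi$ matrix $K$ by
$$(K\alpha)_{ij}=\alpha_{ij}+\alpha_0,\qquad (K\alpha)_0=\alpha_0.$$
It can be applied with four additions. Its column $ij$ is the diagonal of $D_{ij}$, and its column $0$ is the diagonal of the identity.

Let $\pi(S,i,j)\in\Pi^T$ be the word with $i_rj_r$ at position $q_r$ and $0$ outside $S$. Let $\alpha\in R^{\Pi^T}$ have entry $a_{ij}$ at $\pi(S,i,j)$ for every $S\in\mathcal F$, and zeros elsewhere. Conjugating each term of (2) gives
$$\mathcal D(A)=(P^{-1})^{\otimes T}\ \mathrm{diag}\big(K^{\otimes T}\alpha\big)\ P^{\otimes T}.\tag{3}$$
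So the size of $\mathcal F$ does not affect the cost. Let $N_0$ be the number of good frames.

> **Algorithm 1.**
> **Input:** $A\in R^{n\times n}$, and $B\in R^{n\times N_0}$ with columns indexed by the good frames.
>
> 1. Copy the entries of $A$ into $\alpha$.
> 2. Copy $b_{jc}$ to position $x(j,c)$ of a zero vector $\beta\in R^\Omega$.
> 3. Compute $\hat\alpha=K^{\otimes T}\alpha$ and $\hat\beta=P^{\otimes T}\beta$.
> 4. Compute $\gamma=(P^{-1})^{\otimes T}(\hat\alpha\odot\hat\beta)$, where $\odot$ is the entrywise product.
> 5. Return the matrix with entry $\gamma_{z(i,c)}$ in position $(i,c)$.

By Lemma 3 and (3), Algorithm 1 returns $AB$. No division and no commutativity are used.

### 3.1 Combining Several Packings

Theorem 2 needs constant density. The next lemma adds up small densities.

**Lemma 4.** *For $1\le\ell\le h$, let $\mathcal D_\ell(A)$ on $\Omega_\ell$ have a packing of density $\eta_\ell$. Suppose that $\sigma=\sum_\ell\eta_\ell\le1/2$. Then*
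$$\sum_{\ell=1}^h I\otimes\dots\otimes\mathcal D_\ell(A)\otimes\dots\otimes I\tag{4}$$
*has a packing of density at least $\sigma(1-2\sigma)$.*

*Proof.* Call an element of $\Omega_\ell$ *unused* if it lies in neither image of the $\ell$-th packing. Index the new copies by triples $(\ell,c,y)$. Here $c$ is a copy of the $\ell$-th packing, and $y$ assigns an unused element to every other coordinate. The new input and output positions extend $y$ by the old ones in coordinate $\ell$.

Consider an input position for $(\ell,c,y)$ and an output position for $(\ell',c',y')$. If $\ell\ne\ell'$, they differ in both coordinates $\ell$ and $\ell'$, so the entry of (4) is zero. If $\ell=\ell'$, they differ in coordinate $\ell$, so only the $\ell$-th summand contributes. It contributes $a_{ij}\delta_{cc'}\delta_{yy'}$.

The density is $\sum_\ell\eta_\ell\prod_{\ell'\ne\ell}(1-2\eta_{\ell'})\ge\sigma(1-2\sigma)$. ∎

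## 4 Complexity

### 4.1 Preliminary Of Complexity

It remains to choose $\mathcal F$ so that many frames are good. We use the standard estimates
$$\binom sk\ge\frac{2^{sH(k/s)}}{\sqrt{2s}}\quad(0<k<s),\qquad H(p)\ge4p(1-p),$$
where $H$ is the binary entropy. For the first one see [16, Chapter 10]. For $0<m<s$ with $s\equiv m\pmod 2$, they give
$$2^{-s}\binom{s}{(s+m)/2}\ge\frac{2^{-m^2/s}}{\sqrt{2s}}.\tag{5}$$

**Lemma 5.** *Let $T\ge\max\{64,8m\}$. For any $T$ sites there is a family $\mathcal F$ whose good frames give a packing of density at least*
$$\eta=\frac{e^{-6m^2/T}}{3100\sqrt T}.$$

*Proof.* We first count words of charge $m$, and then choose $\mathcal F$ at random.

**Counting words.** Choose a word of $\Omega$ uniformly, and let $s$ be its number of non-idle letters. This is a sum of $T$ independent indicators with means in $[1/2,4/5]$. So its mean $\bar s$ is at least $T/2$, its variance is at most $T/4$, and $|\mathbb E(-1)^s|\le(3/5)^T$.

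Let $J$ be the set of integers congruent to $m$ modulo 2 and within distance $\sqrt T$ of $\bar s$. By Chebyshev's inequality,
$$\Pr[s\in J]\ge\tfrac12-\tfrac12(3/5)^T-\tfrac14\ge\tfrac15.$$
Every $s\in J$ satisfies $3T/8\le s\le T$, because $\sqrt T\le T/8$ and $\bar s\le4T/5$.

Given the non-idle positions, each of them is an in-letter or an out-letter with probability $1/2$, independently. Let $X_s$ be the number of words of charge $m$ with $s$ non-idle letters. By (5) and $2^{8/3}<e^2$,
$$\sum_{s\in J}X_s\ge\frac{e^{-2m^2/T}}{5\sqrt{2T}}\,|\Omega|.\tag{6}$$

**Counting frames.** For $s\in J$ put $b=(s-m)/2$, so that $b\ge T/8$. Put $\Delta_s=\binom{b+m}{m}$.

A word counted by $X_s$ has $b+m$ in-letters. Choosing $m$ of them as $Q$ writes the word as $x(j,c)$ for a unique frame $c=(Q,u,y)$ and a unique $j$. Hence there are exactly $X_s\Delta_s/n$ frames in which $y$ has $b$ in-letters and $b$ out-letters. Each of them has fewer than $2\Delta_s$ rivals.

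Let $\Delta=\max_{s\in J}\Delta_s$. Consecutive elements of $J$ satisfy
$$\frac{\Delta_{s+2}}{\Delta_s}=1+\frac{m}{b+1}\le e^{8m/T},$$
and $J$ contains at most $\sqrt T$ such steps. Therefore, for all $s\in J$,
$$\frac{\Delta_s}{\Delta}\ge e^{-8m/\sqrt T}\ge e^{-4-4m^2/T}.\tag{7}$$

**Choosing the family.** Put each $m$-subset of $[T]$ in $\mathcal F$ independently with probability $p=1/(4\Delta)$. Each frame counted above is good with probability at least $p(1-2\Delta p)=1/(8\Delta)$. By (6) and (7), the expected density is at least
$$\frac1{|\Omega|}\sum_{s\in J}\frac{X_s\Delta_s}{8\Delta}\ \ge\ \frac{e^{-6m^2/T}}{40\sqrt2\,e^4\sqrt T}\ \ge\ \eta.$$
Some family attains the expectation. ∎

### 4.2 Arithmetic Complexity

*Proof of Theorem 1(a).* Let $m=\lceil\log n\rceil$, and pad the dimension $n$ to $2^m<2n$ with zeros. Set
$$T=\min\big\{\lfloor\log_5N\rfloor,\ \max\{64,m^2\}\big\}.$$

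Suppose first that $T<\max\{64,8m\}$. Since $\max\{64,m^2\}\ge\max\{64,8m\}$, we have $\log N=O(\log n)$. For large enough $C$ the factor $2^{C\log^2n/\log N}$ is then at least $n$, and the classical algorithm meets the bound.

Otherwise, apply Lemma 5 to $T$ copies of the site in Lemma 1. The number of good frames satisfies $\eta5^T/2^m\le N_0\le5^T\le N$. By Observation 1, Algorithm 1 uses
$$(4+5+5)\,T\,5^{T-1}+5^T\le3T\,5^T$$
operations. We run it $\lceil N/N_0\rceil\le2N/N_0$ times. The total is at most
$$\frac{6NT2^m}{\eta}=O\big(Nn\,T^{3/2}e^{6m^2/T}\big).$$
Since $T=O(\log^2n)$ and $m^2/T=O(1+\log^2n/\log N)$, this proves the bound for $\langle n,n,N\rangle$.

For $\langle N,n,n\rangle$, transpose the matrices and reverse the order of the two factors in every product.

For $\langle n,N,n\rangle$, introduce variables $\zeta_{ic}$ and place them at the positions $z(i,c)$ of a zero vector $\zeta$. The correctness of Algorithm 1 is the following identity over $\mathbb Z$:
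$$\sum_{i,j,c}a_{ij}b_{jc}\zeta_{ic}=\sum_{\pi\in\Pi^T}\hat\alpha_\pi\hat\beta_\pi\hat\zeta_\pi,\qquad\text{where }\hat\zeta=\big((P^{-1})^{\top}\big)^{\otimes T}\zeta.$$
Comparing the coefficients of $a_{ij}$ gives
$$\sum_c\zeta_{ic}b_{jc}=\sum_{S\in\mathcal F}\Big((K^\top)^{\otimes T}(\hat\zeta\odot\hat\beta)\Big)_{\pi(S,i,j)}.$$
This is an integer bilinear identity, so it holds over every ring. The positions $\pi(S,i,j)$ are distinct. So the final sums, and their accumulation over all runs, take $O(5^T)$ additions per run. Each run again costs $O(T5^T)$ operations. ∎

*Proof of Theorem 2.* Let $m=\lceil\log n\rceil$ and $T=\max\{64,m^2\}$. We use blocks of $T$ sites from Lemma 2. In the first case all alphabets are $\mathbb F_2^3$. In the second case they are the groups $\mathbb Z_p$ for successive distinct primes $p\ge11$.

By Lemma 5, every block has a packing of density $\Omega(1/m)$ for matrices of order $2^m$. Take blocks until their densities sum to at least $1/8$. This needs $O(m)$ blocks. If one of them has density at least $1/8$, use that block alone. Otherwise the sum lies in $[1/8,1/4]$, and Lemma 4 gives density at least $3/32$.

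Let $G$ be the product of the alphabets used, and let $N$ be the number of packed copies. There are $O(m^3)$ sites. So $G=\mathbb F_2^{O(m^3)}$ in the first case. In the second case $G$ is cyclic by the Chinese remainder theorem, and $\log|G|=O(m^3\log 2m)$ because the $k$-th prime is $k^{O(1)}$. Also
$$|G|\le\tfrac{32}3\,2^mN\le22nN.$$

Each matrix $E_{S,i,j}$ in each block is a translation of $G$. These translations are distinct, because the elements $e_{ij}$ at every site are distinct and nonzero. Hence the matrix containing the packing has the form $(f(z-x))_{z,x\in G}$, where each value of $f$ is zero or a single entry of $A$. Placing $B$ in $g$ according to the packing completes the proof. ∎

*Proof of Corollary 1.* Fix $A$ in Theorem 1(a). Then $\hat\alpha$ is a vector of constants and the program is linear, which gives the first statement.

Over $\mathbb C$, convolution with a fixed $f$ takes two applications of $F_G$ and $|G|$ multiplications by constants. Apply Theorem 2 to $N'$ batches at once:
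$$L(A\otimes I_{NN'})\le2L(F_G\otimes I_{N'})+N'|G|.$$
Divide by $NN'$, use $|G|\le22nN$, and take the infimum over $N'$. This proves the inequality, and the equivalences follow from it. ∎

**Remark.** Suppose that only complex constants of modulus at most 2 are allowed, and that $|a_{ij}|\le1$. Every entry of $\hat\alpha$ has modulus at most $5^T$, so multiplication by it takes $O(T)$ allowed operations. Hence the bound $O(n\log^3n)$ per vector still holds. In this model Morgenstern's bound [12] says that a square matrix $X$ needs $\Omega(\log|\det X|)$ operations. For a Hadamard matrix tensored with $I_N$, this is $\Omega(n\log n)$ per vector. So the worst-case amortized cost in this model is $n(\log n)^{\Theta(1)}$.

### 4.3 IO Complexity

*Proof of Theorem 1(b).* We use the algorithm of part (a). If it is the classical algorithm, then $N\ge n^{\log n}$ and $\log N=O(\log n)$ force $n=O(1)$. The IO complexity is then $O(N)$.

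Otherwise $T=O(\log^2n)$ and $m^2/T=O(1)$, so $1/\eta=O(\log n)$. In each run, the copying, the entrywise product and the final sums transfer $O(5^T)$ words. By Observation 1, the three transforms transfer $O(5^T(1+T/\log M))$ words. There are at most $2N2^m/(\eta5^T)$ runs, and multiplying gives the bound. ∎

## 5 Examples

We apply Theorem 1 with the small matrix fixed, so that all its operations are linear operations.

### 5.1 Arbitrary Straight-Line Programs

The operands of a program depend on its earlier results, so its linear part cannot be applied all at once. We use the divide-and-conquer scheme of on-line multiplication [11].

*Proof of Theorem 3.* List the values $v_0,\dots,v_s$ in this order: the constant $1$, the inputs, the results of the nonscalar operations, and the outputs. Each nonscalar result $v_j$ is the product or quotient of
$$\sum_{i<j}\Lambda_{ji}v_i\quad\text{and}\quad\sum_{i<j}\Lambda'_{ji}v_i,$$
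where $\Lambda$ and $\Lambda'$ are fixed matrices. Each output is a single sum of the first kind. Pad the list with zeros to the least length $2^e\ge s+1$. For every $j$ and each of the $N$ instances, keep two accumulators, initially zero.

Process a dyadic interval of indices recursively. On entry, its accumulators contain the contributions of all values before the interval. For an interval of length one, the accumulators are complete and we obtain $v_j$. For a longer interval, proceed as follows.

1. Process the left half.
2. Take the blocks of $\Lambda$ and $\Lambda'$ with rows in the right half and columns in the left half. Apply them to the $N$ vectors of left-half values, and add the results to the accumulators.
3. Process the right half.

A block has order $n\le2^{e-1}\le s$, so $N\ge n^{\log n}$. By Theorem 1, step 2 costs $O(Nn\log^3s)$; for $n=1$ this is trivial. The orders of the blocks on each recursion level sum to $O(s)$, and there are $O(\log s)$ levels. ∎

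### 5.2 Strassen-like Algorithms

*Proof of Theorem 4(a).* Let $U,V,W$ be the encoding and decoding matrices. We have to compute
$$(W^\top)^{\otimes q}\big((U^{\otimes q}x)\odot(V^{\otimes q}y)\big).$$

Let $U$ have $d_1$ columns. Apply $U^{\otimes q}$ one factor at a time. Stage $j$ applies $U$ to $t^{j-1}d_1^{q-j}$ vectors, and this number is at least $d_1^{q-1}\ge t^{\log t}$. Pad $U$ to order $t$ and use Theorem 1. The total cost is
$$O\Big(t\log^3t\sum_{j=1}^qt^{j-1}d^{q-j}\Big)=O\Big(\frac t{t-d}\,t^q\log^3t\Big).$$
The same bound holds for $V$. It also holds for $W^\top$, where the same batch sizes occur in reverse order. ∎

*Proof of Theorem 4(b).* Write $n=n_0^q$, $b=n_0^j$ and $d=n_0^2$. The rank of $n_0\times n_0$ matrix multiplication is at least $2d-1$ [1, 6], so $t\ge7d/4$.

Put $j_0=\lceil6\log n_0\rceil$. Since $t\le n_0^3$, we have $d^{j_0-1}\ge t^{\log t}$, which is the only condition on the depth used in part (a). So a subproblem of depth $j_0$ costs $O(t^{j_0}\log^3n_0)$ operations. It therefore also needs only $n_0^{O(\log n_0)}$ words of space. For large enough $C$, this space is at most $M/2$, and $j_0\le j\le q$.

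Use part (a) for all subproblems of depth $j_0$. At every depth $\ell>j_0$, apply the three matrices directly, at cost $O(td^\ell)$ per call. These upper levels cost
$$O\Big(\sum_{\ell>j_0}t^{q-\ell}\,t\,d^\ell\Big)=O\big(t^q\,d\,(4/7)^{j_0}\big)=O(t^q).$$
As $t^q=n^{\omega_0}$, the arithmetic bound follows.

Execute each subproblem of depth $j$ inside the fast memory, in depth-first order down to depth $j_0$. Its active operands and outputs occupy at most $3\sum_{\ell\le j}d^\ell\le4d^j\le M/2$ words. It transfers $3d^j$ words.

At a depth $\ell>j$, perform the two encodings and the decoding one block position at a time. Each of them transfers $d+t$ words per position, so a call transfers at most $6td^{\ell-1}$ words. The total IO complexity is at most
$$3t^{q-j}d^j+6\sum_{\ell>j}t^{q-\ell+1}d^{\ell-1}\le\Big(3+6\cdot\frac73\Big)t^{q-j}d^j=17\,(n/b)^{\omega_0}b^2.\qquad∎$$
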